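# The Price of Geodesic Convexity in Sparse Scatter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen and Tyler (2016) developed regularized $M$-estimation of scatter with geodesically convex penalties, and they noticed that the penalty of the graphical lasso is not of this type. We ask whether some other geodesically convex penalty can exploit sparsity equally well. The answer is no, and we determine how much is lost. Consider $n\ge q$ observations in $\mathbb R^q$ with sub-Gaussian coordinates, whose precision matrix has at most $d$ nonzero entries per row and eigenvalues in $[1/\kappa,\kappa]$. In normalized Frobenius norm, the sample covariance matrix has error of order $\sqrt{q/n}$, and $\ell_1$ penalization reduces this to $\sqrt{d\log q/n}$. We show that the best worst-case error attainable with a geodesically convex penalty is
$$
q^{-\beta}\sqrt{q/n}\qquad\text{with}\qquad \beta=\frac{2+o(1)}{\log d}\,\log\frac{\kappa+1}{\kappa-1},
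$$
provided that $d\to\infty$ and $\log d\cdot\log\log n=o(\log q)$. The loss is polynomial in $q$ already for bounded $d$. If $d$ is a positive power of $q$, no such penalty improves the rate $\sqrt{q/n}$ by more than logarithmic factors. The lower bound covers robust loss functions and the entire regularization path. The upper bound is attained by the geodesically convex envelope of an elastic net, which we analyze by means of martingale transforms.

## 1 Introduction

Robustness and sparsity are two standard requirements for estimators of large covariance matrices, and each comes with its own notion of convexity. The graphical lasso [11] combines the Gaussian likelihood with an $\ell_1$ penalty on the precision matrix. It is convex in that matrix, and its error per coordinate depends only logarithmically on the dimension [17]. This requires no more than light tails of the individual coordinates [16]. The loss functions of robust $M$-estimators, on the other hand, are convex along the geodesics of the positive definite cone [21, 23].

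For this reason, regularized $M$-estimators are usually built from geodesically convex (g-convex) penalties. Existence, uniqueness and computation are treated in [15, 7], nonsmooth spectral penalties in [20], and general nonsmooth penalties and constraints in [22]. Dümbgen and Tyler [7, Section 4.2] observe that the $\ell_1$ penalty is not g-convex, so this theory does not cover the robust graphical lasso of [9]. Their observation concerns one particular function. The class of g-convex functions is very large, and one might expect it to contain a substitute with the same statistical accuracy. We are not aware of earlier work which decides this. The closest results are lower bounds for classes of penalties in linear regression [24, 4]. Known lower bounds for g-convex optimization, such as [5], concern the number of oracle queries.

Our first contribution, in Section 3, is a proof that no substitute exists. The penalty may be arbitrary, it may depend on the true graph, and the tuning parameter and loss function may be chosen by an oracle. The reason is that the geodesic from $I_q$ to a matrix $K$ starts in direction $\log K$, and the logarithm of a sparse matrix can follow noise which the matrix itself cannot follow.

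The second contribution is an upper bound with asymptotically the same exponent. In Section 4 we take the largest g-convex function which lies below an elastic net on the sparse matrices. To analyze it, one has to control geodesic midpoints iterated arbitrarily often. We express such means through a single martingale transform, whose norm does not depend on the number of iterations.

Section 5 combines the two bounds and discusses their scope. The proofs are collected in Section 6 and Supplement A.

## 2 Background and Notation

We write $\mathbb R^{q\times q}_{\mathrm{sym},+}$ for the symmetric positive definite matrices, $D(x)$ for the diagonal matrix with diagonal $x$, and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The Frobenius, operator and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$.

Geodesics are the curves $t\mapsto B\exp(tA)B^\top$ with nonsingular $B$ and symmetric $A$. The geodesic distance is $d_g(\Sigma_0,\Sigma_1):=\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|$. Inversion and the maps $\Sigma\mapsto B\Sigma B^\top$ are isometries. Moreover, $d_g$ is jointly g-convex and
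$$
\|\log\Sigma_0-\log\Sigma_1\|\ \le\ d_g(\Sigma_0,\Sigma_1);\tag{1}
$$
see [2, Section 6.1].

Let $Q_n$ be the empirical distribution of independent vectors $X_1,\dots,X_n$ with distribution $Q$. A regularized $M$-estimator of scatter minimizes $L_\rho(\Sigma,Q_n)+\alpha\pi(\Sigma)$, where $\alpha\ge0$ and
$$
L_\rho(\Sigma,Q_n):=\int\rho(x^\top\Sigma^{-1}x)\,Q_n(dx)+\log\det\Sigma .
$$
By a *g-convex penalty* we mean any lower semicontinuous function $\pi:\mathbb R^{q\times q}_{\mathrm{sym},+}\to(-\infty,\infty]$, not identically $\infty$, which is convex along geodesics.

**Condition 1.** The function $\rho:[0,\infty)\to\mathbb R$ is differentiable on $(0,\infty)$, its derivative $u$ is non-increasing, $su(s)$ is non-decreasing in $s$, and $u(q)=1$.

The last requirement fixes the scale. Examples are the Gaussian loss $\rho(s)=s$, the $t$-losses $(\nu+q)\log(\nu+s)$ and Tyler's loss $q\log s$.

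Throughout, $\kappa>1$ is fixed and
$$
\theta:=\frac{\kappa-1}{\kappa+1}.
$$
The letters $c$, $C$ and $q_o$ denote positive constants which depend only on $\kappa$ and may change from line to line. We always assume $n\ge q\ge2$. Let $\mathbb B$ be the set of symmetric $q\times q$ matrices with eigenvalues in $[1/\kappa,\kappa]$. It is compact, convex, g-convex and invariant under inversion. Let $\mathbb K_d$ consist of the matrices in $\mathbb B$ with at most $d$ nonzero entries per row.

**Condition 2.** The matrix $\Sigma(Q):=\int xx^\top Q(dx)$ has an inverse in $\mathbb K_d$, and $\int e^{tx_k}\,Q(dx)\le e^{\kappa t^2/2}$ for all $k\le q$ and $t\in\mathbb R$.

This type of tail condition is used for the graphical lasso in [16]. Errors are measured by
$$
\operatorname{err}(\hat\Sigma,\Sigma):=q^{-1/2}\max\bigl\{\|\hat\Sigma-\Sigma\|,\ \|\hat\Sigma^{-1}-\Sigma^{-1}\|\bigr\}.
$$
Since $(\log x)^2\le x+x^{-1}-2$ for $x>0$,
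$$
d_g(\hat\Sigma,\Sigma)^2\ \le\ -\langle\hat\Sigma-\Sigma,\hat\Sigma^{-1}-\Sigma^{-1}\rangle\ \le\ q\operatorname{err}(\hat\Sigma,\Sigma)^2 .\tag{2}
$$

**Remark 2.1** (Two benchmarks). Let $S:=\int xx^\top Q_n(dx)$ and $\Delta:=S-\Sigma(Q)$. Under Condition 2, $q^{-1/2}\|\Delta\|=O_p(\sqrt{q/n})$. If $\hat K$ minimizes the graphical lasso criterion $\langle S,K\rangle-\log\det K+\lambda\|K\|_1$ over $\mathbb B$ with $\lambda=C\sqrt{\log q/n}$, then
$$
\operatorname{err}(\hat K^{-1},\Sigma(Q))=O_p\bigl(\sqrt{d\log q/n}\bigr).
$$
This is essentially the result of [17]. The short argument is recalled in Supplement A.

## 3 Limits of Geodesically Convex Regularization

### 3.1 Logarithms of sparse matrices

A Walsh–Hadamard matrix is a product of a few sparse orthogonal matrices. We place these factors along the off-diagonal of a block tridiagonal matrix. This is Feynman's clock construction [8]; a related encoding of circuits by sparse linear systems appears in [12]. Our weights are chosen such that one block of the logarithm can be computed exactly.

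**Lemma 3.1.** *Let $b\ge2$ and $m$ be powers of two, and let $j\ge1$ satisfy $m\le b^j$. There exist an orthogonal $m\times m$ matrix $H$ with entries $\pm m^{-1/2}$, real numbers $\eta_o$ and*
$$
\eta\ \ge\ \frac{2\theta^{2j+1}}{2j+1},
$$
*and symmetric matrices $K_\delta$ of order $(j+1)m$, indexed by $\delta\in\{-1,1\}^m$, with the following properties.*

**(a)** *The eigenvalues of $K_\delta$ lie in $[1/\kappa,\kappa]$. Its support does not depend on $\delta$ and has at most $2b+1$ entries per row.*

**(b)** *The upper left $m\times m$ block of $\log K_\delta$ equals $\eta_oI_m+\eta HD(\delta)H^\top$.*

### 3.2 A lower bound for all penalties

The next lemma shows that the slope of the loss between two accurate estimates is nearly determined by their targets.

**Lemma 3.2** (Stability of slopes). *Let $K_1,K_2\in\mathbb B$ commute, and suppose that $A:=\log K_2-\log K_1$ satisfies $\|A\|_{\rm op}\le\log\kappa$. Let $Q_n$ be the empirical distribution of points $K_1^{-1/2}z_i$ such that $\|z_i\|^2=q$ and $S_z:=n^{-1}\sum_iz_iz_i^\top$ satisfies $\|S_z\|_{\rm op}\le2\log q$. Suppose that $\operatorname{err}(\hat\Sigma_l,K_l^{-1})\le\epsilon\le1$ for $l=1,2$, and let $\Sigma(t)$, $0\le t\le1$, be the geodesic from $\hat\Sigma_1$ to $\hat\Sigma_2$. Then, under Condition 1,*
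$$
\frac{d}{dt}\Big|_{t=0}L_\rho(\Sigma(t),Q_n)\ \le\ \langle S_z-I_q,A\rangle+C\epsilon q(\log q)^2 .
$$

Let $\mathcal P(\pi,Q_n)$ be the set of all $\hat\Sigma$ which minimize $L_\rho(\cdot,Q_n)$ on $\{\Sigma:\pi(\Sigma)\le\pi(\hat\Sigma)\}$ for some $\rho$ satisfying Condition 1. This set contains the penalized estimators for all $\alpha\ge0$ and all such $\rho$, as well as their constrained versions.

**Theorem 3.3.** *Let $n\ge q\ge q_o$ and $d\ge4\theta^{-4}$, and define*
$$
\bar\beta:=\frac{2\log(1/\theta)}{\log(d/4)}\ \in\ (0,1/2].
$$
*For every g-convex penalty $\pi$ there is a finitely supported distribution $Q$ satisfying Condition 2 such that, with probability at least $1/3$,*
$$
\operatorname{err}(\hat\Sigma,\Sigma(Q))\ >\ \frac{q^{-\bar\beta}}{(\log q)^5}\sqrt{\frac qn}\qquad\text{for all }\hat\Sigma\in\mathcal P(\pi,Q_n).
$$
*Moreover, $x^\top\Sigma(Q)^{-1}x=q$ for $Q$-almost all $x$.*

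The last property implies that $\Sigma(Q)$ solves the population estimating equation $\Sigma=\int u(x^\top\Sigma^{-1}x)xx^\top Q(dx)$ for every admissible $\rho$. Thus the error is not caused by a bias of the $M$-functional. Since the bound holds simultaneously on $\mathcal P(\pi,Q_n)$, it applies to the cross-validated estimator of [7] and to $t$-losses with estimated degrees of freedom.

The proof couples two samples such that the noise of each pulls its estimator towards the target of the other. If both estimators were accurate, each would need a strictly smaller penalty than the other.

**Remark 3.4** (Variations). The proof uses only that the sublevel sets of $\pi$ are g-convex. All precision matrices in it are supported on one fixed graph of degree less than $d$, so knowing this graph does not help. Replacing $K_\delta$ with $K_{-\delta}^{-1}$ yields the same theorem for sparse covariance matrices.

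## 4 Geodesically Convex Envelopes

For $\lambda,\mu>0$ consider the elastic net
$$
\phi(K):=\lambda\|K\|_1+\mu\,\Pi_0(K),\qquad\Pi_0(K):=\operatorname{tr}(K)+\operatorname{tr}(K^{-1}),
$$
where $\Pi_0$ is one of the penalties in [7]. Let $\pi_*$ be the pointwise supremum of all g-convex penalties $\pi$ such that
$$
\pi(K^{-1})\le\phi(K)\qquad\text{for all }K\in\mathbb K_d.\tag{3}
$$
Then $\pi_*$ is a g-convex penalty satisfying (3). It is infinite outside $\mathbb B$, because the function which equals $0$ on $\mathbb B$ and $\infty$ elsewhere satisfies (3).

### 4.1 Iterated means

Equip $\Omega=\{-1,1\}^N$ with the uniform distribution, and let $\mathbb E_t$ denote conditional expectation given the first $t$ signs. For a random matrix $\mathbf K:\Omega\to\mathbb B$, put $\mathbf K_N:=\mathbf K$ and
$$
\mathbf K_{t-1}:=\begin{cases}\mathbb E_{t-1}\mathbf K_t&\text{if $t$ is odd},\\[2pt] \bigl(\mathbb E_{t-1}\mathbf K_t^{-1}\bigr)^{-1}&\text{if $t$ is even}.\end{cases}
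$$
We call $M(\mathbf K):=\mathbf K_0\in\mathbb B$ the *iterated mean* of $\mathbf K$. It corresponds to a series–parallel network in the sense of [1]. Applying the arithmetic–harmonic mean inequality at each step gives
$$
M(\mathbf K)\le\mathbb E\mathbf K\qquad\text{and}\qquad M(\mathbf K)^{-1}\le\mathbb E(\mathbf K^{-1})\tag{4}
$$
in the Loewner order.

**Lemma 4.1.** *If $\pi_*(K^{-1})<\infty$, there are $\mathbb K_d$-valued random matrices $\mathbf K^{(\nu)}$, with $N$ depending on $\nu$, such that $M(\mathbf K^{(\nu)})\to K$ and $\lim_\nu\mathbb E\phi(\mathbf K^{(\nu)})\le\pi_*(K^{-1})$.*

The depth $N$ is unbounded here, so estimates which lose a constant per step are of no use. Instead we work with the martingale transform
$$
\Gamma:=\sum_{t\ \rm even}(\mathbb E_t-\mathbb E_{t-1}),
$$
acting entrywise on random $q\times q$ matrices. It is an orthogonal projection for the inner product $\mathbb E\langle U,V\rangle$. On its range $\mathcal H$, the operator $\mathcal KU:=\Gamma(\mathbf KU)$ is self-adjoint with spectrum in $[1/\kappa,\kappa]$.

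**Lemma 4.2.** *With $G:=\Gamma\mathbf K$,*
$$
\mathbb E\mathbf K-M(\mathbf K)=\mathbb E\bigl[G^\top(\mathcal K^{-1}G)\bigr].
$$

This is a discrete version of the formula for the effective conductivity of a composite [14]. The connection between laminated composites and martingale transforms is known as well; see [3].

### 4.2 Sampling noise and iterated means

The only probabilistic input is a consequence of the restricted isometry estimate of Rudelson and Vershynin [18]. Let $\tau:=(\log n)^7/\sqrt n$.

**Lemma 4.3.** *Under Condition 2, the following holds with probability at least $1-C/\log n$. For all integers $s\ge1$ and all $v,w\in\mathbb R^q$ with at most $s$ nonzero entries each,*
$$
|v^\top\Delta w|\ \le\ \tau\sqrt s\,\|v\|\|w\|.\tag{5}
$$

We also use that $\ell_r$ has the UMD property for $1<r<\infty$ [13, Section 4.2]. That is, there is a constant $a_r$ such that $\mathbb E\|\sum_t\sigma_tD_t\|_r^2\le a_r^2\,\mathbb E\|\sum_tD_t\|_r^2$ for all finite $\ell_r$-valued martingale difference sequences $(D_t)$ and all fixed signs $\sigma_t$. Hence, for $2\le p<\infty$ and $p':=p/(p-1)$, there is a constant $\gamma_p\ge1$, independent of $N$ and $q$, such that
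$$
\mathbb E\|\Gamma f\|_{p'}^2\ \le\ \gamma_p^2\,\mathbb E\|f\|_{p'}^2\qquad\text{for all }f:\Omega\to\mathbb R^q.\tag{6}
$$
Put $c_p:=9\gamma_p^2$ and
$$
\beta_p:=\Bigl(1-\frac2p\Bigr)\min\Bigl\{\frac12,\ \frac{2\log(1/\theta)}{\log(c_pd)}\Bigr\}.
$$

**Proposition 4.4.** *Suppose that (5) holds. Then for every $p\in[2,\infty)$, every $K_o\in\mathbb K_d$ and every $\mathbb K_d$-valued $\mathbf K$, of arbitrary depth,*
$$
\bigl|\langle\Delta,\mathbb E\mathbf K-M(\mathbf K)\rangle\bigr|\ \le\ C\tau\,q^{1/2-\beta_p}(\log q)\ \mathbb E\|\mathbf K-K_o\|^2 .
$$

The proof expands $\mathcal K^{-1}$ in Chebyshev polynomials, as in the classical decay bounds for inverses of band matrices [6]. Each term is then split into two factors of half the degree. This step produces the constant $2$ in $\beta_p$.

### 4.3 An upper bound

**Theorem 4.5.** *Let $n\ge q\ge q_o$, $d\le\sqrt q$ and $p\in[2,\infty)$. Let $\rho(s)=s$, and define $\pi_*$ with*
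$$
\lambda:=\tau\qquad\text{and}\qquad\mu:=(\log n)^9\,q^{-\beta_p}\sqrt{q/n}.
$$
*Then $L_\rho(\cdot,Q_n)+\pi_*$ has a minimizer. For every $Q$ satisfying Condition 2, with probability at least $1-C/\log n$, all minimizers $\hat\Sigma$ satisfy*
$$
\operatorname{err}(\hat\Sigma,\Sigma(Q))\ \le\ 4\kappa^6(\log n)^9\,q^{-\beta_p}\sqrt{q/n}.
$$

**Remark 4.6** (Real-valued penalties). The error bound remains true for the continuous, real-valued and g-convex penalty $\tilde\pi(\Sigma):=\min_{\Sigma'}\{\pi_*(\Sigma')+q^2d_g(\Sigma,\Sigma')\}$. Thus it is attained within the framework of [7]; see Supplement A.

## 5 The Optimal Exponent

Consider all estimators obtained from a g-convex penalty, a function $\rho$ satisfying Condition 1 and a possibly data-dependent $\alpha$. Let $\epsilon_*=\epsilon_*(n,q,d)$ be the infimum of all $\epsilon$ for which one of these estimators has error at most $\epsilon$ with probability at least $3/4$, for every $Q$ satisfying Condition 2.

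**Corollary 5.1.** *Let $q\to\infty$ with $n\ge q$.*

**(a)** *If $d\to\infty$ and $\log d\cdot\log\log n=o(\log q)$, then*
$$
\epsilon_*=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{(2+o(1))\log q/\log d}\sqrt{\frac qn}.
$$

**(b)** *If $d\ge q^a$ for a fixed $a>0$, then eventually $\epsilon_*\ge\theta^{3/a}(\log q)^{-5}\sqrt{q/n}$.*

For fixed $d$ the relevant quantity is $\theta^4d$. If $\theta^4d>4$, then $\bar\beta<1/2$, and every g-convex penalty loses a power of $q$ against the graphical lasso. For instance, if $\kappa=9$, this happens for all $d\ge10$, and $\bar\beta<1/5$ for $d=40$. If $\theta^4d\le1/c_p$, the envelope loses at most a factor $q^{1/p}$, up to logarithms.

**Remark 5.2** (Scope). The upper bound includes Gaussian data, but the distributions in Theorem 3.3 are not elliptical. We do not know the optimal exponent over elliptical distributions alone, its exact value for fixed $d$, or its value for $n\ll q$. The upper bound uses the Gaussian loss, and we make no claim that $\pi_*$ can be evaluated efficiently.

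## 6 Proofs

### 6.1 Proofs for Section 3

**Proof of Lemma 3.1.** Let $P_\pm$ be the symmetric tridiagonal matrices with indices $0,\dots,j$ and entries
$$
(P_\pm)_{01}=2^{-1/2},\qquad(P_\pm)_{k,k+1}=1/2\quad(1\le k<j),\qquad(P_\pm)_{jj}=\pm1/2,
$$
the other diagonal entries being zero. Put $\ell:=2j+1$. Then $P_+$ represents the transition operator of simple random walk on $\mathbb Z/\ell\mathbb Z$, restricted to even functions, in the orthonormal basis $e_0$, $(e_k+e_{-k})/\sqrt2$. Moreover, conjugation by $D(1,-1,1,\dots)$ maps $P_-$ to $-P_+$. Hence $\|P_\pm\|_{\rm op}\le1$, and
$$
f(P_\pm)_{00}=\frac1\ell\sum_{k=0}^{\ell-1}f\bigl(\pm\cos(2\pi k/\ell)\bigr)
$$
for every function $f$ on $[-1,1]$. The matrices
$$
J_\pm:=\frac{(1+\theta^2)I+2\theta P_\pm}{1-\theta^2}
$$
have eigenvalues in $[1/\kappa,\kappa]$ and differ only in the entry $(j,j)$. Since $\ell$ is odd, $\prod_k(1\pm\theta e^{2\pi ik/\ell})=1\pm\theta^\ell$. Therefore
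$$
(\log J_\pm)_{00}=\frac2\ell\log(1\pm\theta^\ell)-\log(1-\theta^2)=:\eta_o\pm\eta,
\qquad
\eta=\frac1\ell\log\frac{1+\theta^\ell}{1-\theta^\ell}\ge\frac{2\theta^\ell}\ell .
$$

Write $m=m_1\cdots m_j$ with powers of two $1\le m_k\le b$. Let $H$ be the Kronecker product of the orthogonal Walsh–Hadamard matrices of orders $m_1,\dots,m_j$. Then $H=F_1\cdots F_j$, where the orthogonal matrix $F_k$ acts on the $k$th factor only and has at most $b$ nonzero entries per row and column. Put $U_k:=F_{k+1}\cdots F_j$, so that $U_0=H$ and $U_j=I_m$. With $U:=U_0\oplus\dots\oplus U_j$, define
$$
K_\delta:=U\Bigl(\sum_{a=1}^mJ_{\delta_a}\otimes e_ae_a^\top\Bigr)U^\top .
$$
This matrix is orthogonally similar to $\bigoplus_aJ_{\delta_a}$, and it is block tridiagonal. Block $(k-1,k)$ is a fixed multiple of $U_{k-1}U_k^\top=F_k$. Block $(k,k)$ is a multiple of $I_m$ for $k<j$ and a positive diagonal matrix for $k=j$. This proves (a). Replacing $J_\pm$ with $\log J_\pm$ in the last display gives $\log K_\delta$, and (b) follows. ∎

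**Proof of Lemma 3.2.** Put $M_l:=K_1^{-1/2}\hat\Sigma_l^{-1}K_1^{-1/2}$, $B:=M_1^{1/2}$ and $\hat A:=\log(B^{-1}M_2B^{-1})$. Then $\Sigma(t)^{-1}=K_1^{1/2}B\exp(t\hat A)BK_1^{1/2}$. With
$$
y_i:=u(\|Bz_i\|^2)^{1/2}Bz_i\qquad\text{and}\qquad\Psi:=n^{-1}\sum_iy_iy_i^\top,
$$
the derivative in question equals
$$
\langle\Psi-I_q,\hat A\rangle=\langle S_z-I_q,A\rangle+\langle S_z-I_q,\hat A-A\rangle+\langle\Psi-S_z,\hat A\rangle .\tag{7}
$$

For the second term, note that $e^A=K_1^{-1/2}K_2K_1^{-1/2}$. By (1) and the triangle inequality,
$$
\|\hat A-A\|\le d_g(M_2,Be^AB)\le d_g(M_2,e^A)+d_g(e^A,Be^AB).
$$
By (2), $d_g(M_2,e^A)\le\epsilon\sqrt q$. The path $t\mapsto B^te^AB^t$ has constant Riemannian speed
$$
\bigl\|e^{-A/2}(\log B)e^{A/2}+e^{A/2}(\log B)e^{-A/2}\bigr\|\le2\kappa\|\log B\|=\kappa\,d_g(M_1,I_q)\le\kappa\epsilon\sqrt q .
$$
Thus $\|\hat A-A\|\le(1+\kappa)\epsilon\sqrt q$. Since $\|S_z-I_q\|\le2\sqrt q\log q$, the second term of (7) is at most $C\epsilon q\log q$.

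For the third term, Condition 1 implies that $u(s)$ lies between $1$ and $q/s$. Hence $y_i$ is a positive multiple of $Bz_i$ whose length lies between $\|Bz_i\|$ and $\sqrt q=\|z_i\|$. It follows that $\|y_i-Bz_i\|\le\|Bz_i-z_i\|$, and so $\|y_i-z_i\|\le2\|(B-I_q)z_i\|$. As $\|B-I_q\|\le\|M_1-I_q\|\le\kappa\epsilon\sqrt q$, we obtain
$$
g^2:=n^{-1}\sum_i\|y_i-z_i\|^2\le4\|S_z\|_{\rm op}\|B-I_q\|^2\le8\kappa^2\epsilon^2q\log q .
$$
The eigenvalues of $e^{\hat A}$ are those of $\hat\Sigma_1\hat\Sigma_2^{-1}$, and $\|\hat\Sigma_l^{\pm1}\|_{\rm op}\le\kappa+\sqrt q$. Thus $\|\hat A\|_{\rm op}\le2\log(\kappa+\sqrt q)$, and
$$
|\langle\Psi-S_z,\hat A\rangle|\le\|\hat A\|_{\rm op}\,g\,(2\sqrt q+g)\le C\epsilon q(\log q)^2 .\qquad∎
$$

**Proof of Theorem 3.3.** All limits refer to $q\to\infty$ and are uniform in $n$, $d$ and $\pi$.

*Step 1: The distributions.* Note that $d\ge5$. Let $b$ be the largest power of two with $2b+1\le d$, so that $b\ge\max\{2,d/4\}$. Let $j:=\lceil\log q/\log b\rceil$, and let $m$ be the largest power of two such that $r:=(j+1)m\le q/2$. Lemma 3.1 applies. Since $j\le C\log q$ and $\theta^{2j}\ge\theta^2q^{-\bar\beta}$,
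$$
\frac{cq}{\log q}\le m\le\frac q4\qquad\text{and}\qquad\eta\ge\frac{c\,q^{-\bar\beta}}{\log q}.\tag{8}
$$

Let $Z\in\{-1,1\}^q$ be the following random vector. Its first $m$ coordinates are $\xi\sqrt m\,He_a$, where $\xi$ is a random sign and the *label* $a$ is uniform on $\{1,\dots,m\}$. Its other coordinates are random signs. All these ingredients are independent. Then $\mathbb EZZ^\top=I_q$ and $\|Z\|^2=q$.

Decompose $\mathbb R^q=\mathbb R^r\oplus\mathbb R^r\oplus\mathbb R^{q-2r}$, and let $R$ be the permutation matrix exchanging the first two summands. Let $Q_\delta$ be the distribution of $(I\oplus K_\delta\oplus I)^{-1/2}Z$, and let $Q_\delta'$ be its image under $R$. Every coordinate is either a random sign or a linear combination of independent random signs with variance at most $\kappa$. Hence these distributions satisfy Condition 2 and the last assertion of the theorem.

*Step 2: The coupling.* Let $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ be independent copies of $Z$. Let $n_a$ be the number of vectors $Z_i$ with label $a$. Put $\delta_a:=-1$ if $n_a\ge n/m$, and $\delta_a:=1$ otherwise. Define $\delta'$ in the same way from the $Z_i'$. Now set
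$$
K_1:=I\oplus K_{\delta'}\oplus I,\qquad K_2:=K_\delta\oplus I\oplus I,\qquad X_i:=K_1^{-1/2}Z_i,\qquad X_i':=K_2^{-1/2}RZ_i'.
$$
Given $\delta'$, the $X_i$ form a random sample from $Q_{\delta'}$. Given $\delta$, the $X_i'$ form a random sample from $Q_\delta'$. Denote their empirical distributions by $Q_n$ and $Q_n'$. The matrices $K_1$ and $K_2$ commute, and
$$
A:=\log K_2-\log K_1=\log K_\delta\oplus(-\log K_{\delta'})\oplus0
$$
satisfies $\|A\|_{\rm op}\le\log\kappa$.

*Step 3: The slope.* Let $S_z:=n^{-1}\sum_iZ_iZ_i^\top$. Given all $2n$ labels, $A$ is fixed and $S_z$ has mean $HD\bigl((mn_a/n)_a\bigr)H^\top\oplus I_{q-m}$. By Lemma 3.1(b), the conditional mean of $\langle S_z-I_q,A\rangle$ is
$$
\sum_a\Bigl(\frac{mn_a}n-1\Bigr)(\eta_o+\eta\delta_a)=-\eta W,\qquad W:=\frac mn\sum_a\Bigl|n_a-\frac nm\Bigr|.
$$
Conditionally, $Z_i^\top AZ_i$ is the sum of a constant, a term linear in the last $q-m$ signs and a term quadratic in them. Its variance is at most $4m\|A\|_{\rm op}^2+2\|A\|^2\le Cq$. Hence $\langle S_z-I_q,A\rangle$ has conditional variance at most $Cq/n$.

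Each $n_a$ is binomial with variance $v\ge n/(2m)\ge2$ and fourth central moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|n_a-n/m|\ge\sqrt v/2$, so $\mathbb EW\ge m^{3/2}/\sqrt{8n}$. Changing one label changes $W$ by at most $2m/n$, so $\operatorname{Var}(W)\le2m^2/n$ by the Efron–Stein inequality. Thus $W\ge m^{3/2}/(3\sqrt n)$ with probability $1-o(1)$.

By (8) and $\bar\beta\le1/2$, the number $\eta m^{3/2}/\sqrt n$ is of larger order than $\sqrt{q/n}$. Chebyshev's inequality now shows that, with probability $1-o(1)$,
$$
\langle S_z-I_q,A\rangle\ \le\ -\frac{\eta m^{3/2}}{4\sqrt n}\ \le\ -\frac{c\,q^{3/2-\bar\beta}}{(\log q)^{5/2}\sqrt n}.\tag{9}
$$
The summands of $S_z$ are independent and positive semidefinite with operator norm $q/n$, and $\mathbb ES_z=I_q$. The matrix Chernoff inequality [19, Theorem 1.1] therefore gives $\mathbb P(\|S_z\|_{\rm op}\ge t)\le q(e/t)^{tn/q}$ for $t\ge e$. In particular, $\|S_z\|_{\rm op}\le2\log q$ with probability $1-o(1)$.

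By symmetry, both conclusions hold also for the vectors $RZ_i'$, with $-A$ in place of $A$. Let $\mathcal G$ be the event, of probability $1-o(1)$, on which all four hold.

*Step 4: The two estimators cannot both be accurate.* Put $\epsilon:=q^{-\bar\beta}(\log q)^{-5}\sqrt{q/n}$. The remainder $C\epsilon q(\log q)^2$ in Lemma 3.2 is of smaller order than the right-hand side of (9). Let $\mathcal E_1$ be the event that some $\hat\Sigma_1\in\mathcal P(\pi,Q_n)$ satisfies $\operatorname{err}(\hat\Sigma_1,K_1^{-1})\le\epsilon$. Define $\mathcal E_2$ and $\hat\Sigma_2$ analogously with $Q_n'$ and $K_2$.

Suppose that $\mathcal G\cap\mathcal E_1\cap\mathcal E_2$ occurs. By symmetry we may assume $\pi(\hat\Sigma_2)\le\pi(\hat\Sigma_1)$. The geodesic from $\hat\Sigma_1$ to $\hat\Sigma_2$ then stays in $\{\pi\le\pi(\hat\Sigma_1)\}$. By Lemma 3.2 and (9), $L_\rho(\cdot,Q_n)$ has negative initial slope along it for every admissible $\rho$, provided that $q\ge q_o$. This contradicts $\hat\Sigma_1\in\mathcal P(\pi,Q_n)$.

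Consequently $\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)\le1+o(1)$, and one of the two probabilities is at most $2/3$ for $q\ge q_o$. By Step 2, it is an average of the corresponding probabilities under the fixed distributions $Q_\delta$ or $Q_\delta'$. One of these distributions has the asserted property. ∎

### 6.2 Proofs for Section 4

In this subsection the data are fixed, and $\mathbb E$ refers to $\Omega$ only.

**Proof of Lemma 4.1.** Let $\mathcal C$ be the closure of the set of all pairs $(M(\mathbf K),\mathbb E\phi(\mathbf K))$ with $\mathbb K_d$-valued $\mathbf K$ of arbitrary depth. It is a compact subset of $\mathbb B\times\mathbb R$.

Two such random matrices can be given equal depth by appending unused signs. Now put two new signs in front, and let either the first or the second of them select one of the two random matrices. This shows that, along with $(K,t)$ and $(K',t')$, the set $\mathcal C$ contains
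$$
\Bigl(\frac{K+K'}2,\frac{t+t'}2\Bigr)\qquad\text{and}\qquad\Bigl(2(K^{-1}+K'^{-1})^{-1},\frac{t+t'}2\Bigr).
$$
Repeat the operation with these two pairs, and so on. After simultaneous diagonalization of $K$ and $K'$ by congruence, this is the classical arithmetic–harmonic iteration for numbers. Hence the matrices converge to the geodesic midpoint of $K$ and $K'$, while the second component remains $(t+t')/2$.

It follows that $\pi_o(K^{-1}):=\min\{t:(K,t)\in\mathcal C\}$, with $\min\emptyset:=\infty$, is midpoint g-convex. It is lower semicontinuous by compactness of $\mathcal C$, and therefore g-convex. Constant random matrices show that $\pi_o$ satisfies (3). Thus $\pi_o\le\pi_*$, which is the assertion. ∎

**Proof of Lemma 4.2.** Put $V_0:=I_q$. Let $V_t:=V_{t-1}$ for odd $t$, and $V_t:=\mathbf K_t^{-1}\mathbf K_{t-1}V_{t-1}$ for even $t$. By the definition of $\mathbf K_{t-1}$, the sequence $(V_t)$ is a martingale which moves only at even times. Likewise, $(\mathbf K_tV_t)$ is a martingale which moves only at odd times.

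Hence $U:=V_N-I_q$ belongs to $\mathcal H$, and $0=\Gamma(\mathbf KV_N)=G+\mathcal KU$. Moreover,
$$
M(\mathbf K)=\mathbb E[\mathbf KV_N]=\mathbb E\mathbf K+\mathbb E[\mathbf K\,\Gamma U]=\mathbb E\mathbf K+\mathbb E[G^\top U],
$$
because $\Gamma$ is self-adjoint on scalar functions and $G$ is symmetric. It remains to insert $U=-\mathcal K^{-1}G$. ∎

**Proof of Proposition 4.4.** Let $h^2:=\mathbb E\|\mathbf K-K_o\|^2$. For random matrices $U,V$, with $U_a$ denoting the $a$th row of $U$, write
$$
[U,V]:=\mathbb E[U^\top V]\qquad\text{and}\qquad|U|_r:=\Bigl(\mathbb E\sum_a\|U_a\|_r^2\Bigr)^{1/2}.
$$

*Step 1: A bilinear bound.* Sort the entries of a vector $v$ by decreasing modulus, and split them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt s$. Thus (5) implies that, for all $v,w\in\mathbb R^q$,
$$
|v^\top\Delta w|\le\tau\sqrt s\,\bigl(\|v\|+\|v\|_1/\sqrt s\bigr)\bigl(\|w\|+\|w\|_1/\sqrt s\bigr).
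$$
For $B\ge1$, apply this with $s=\lceil B^2\rceil\le2B^2$ to the rows of $U$ and $V$. The Cauchy–Schwarz inequality gives
$$
|\langle\Delta,[U,V]\rangle|\le6\tau Bh^2\qquad\text{if }\ |U|_2,|V|_2\le h\ \text{ and }\ |U|_1,|V|_1\le Bh.\tag{10}
$$

*Step 2: Expansion.* Define $\mathbf A$ by $(1-\theta^2)\mathbf K=(1+\theta^2)I_q-2\theta\mathbf A$. It is symmetric, has at most $d$ nonzero entries per row, and satisfies $\|\mathbf A\|_{\rm op}\le1$. The operator $\mathcal AU:=\Gamma(\mathbf AU)$ is a contraction on $\mathcal H$, and
$$
[\mathcal AU,V]=\mathbb E[U^\top\mathbf AV]=[U,\mathcal AV]\qquad\text{for }U,V\in\mathcal H .
$$
The Chebyshev polynomials $T_k$ satisfy
$$
\frac{1-\theta^2}{1+\theta^2-2\theta x}=1+2\sum_{k\ge1}\theta^kT_k(x)\qquad\text{for }|x|\le1 .
$$
With $G_k:=T_k(\mathcal A)G$, Lemma 4.2 therefore yields
$$
\mathbb E\mathbf K-M(\mathbf K)=[G_0,G_0]+2\sum_{k\ge1}\theta^k[G_0,G_k].\tag{11}
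$$
For $i:=\lfloor k/2\rfloor$ and $i':=\lceil k/2\rceil$, the identity $T_k=2T_iT_{i'}-T_{i'-i}$ gives
$$
[G_0,G_k]=2[G_i,G_{i'}]-[G_0,G_{i'-i}].\tag{12}
$$

*Step 3: The size of the rows.* Since $\Gamma$ annihilates constants, $G=\Gamma(\mathbf K-K_o)$. As $|T_k|\le1$ on $[-1,1]$, we have $|G_k|_2\le h$ for all $k$.

The symmetric matrix $(|\mathbf A_{ab}|)_{a,b}$ has row sums at most $\sqrt d$, and hence operator norm at most $\sqrt d$. Together with $\|(\mathbf AU)_a\|_{p'}\le\sum_b|\mathbf A_{ab}|\,\|U_b\|_{p'}$ and (6), applied to each row, this shows that
$$
|\mathcal AU|_{p'}\le\gamma_p\sqrt d\,|U|_{p'}.
$$
Put $\Lambda:=3\gamma_p\sqrt d=\sqrt{c_pd}$. The rows of $\mathbf K-K_o$ have at most $2d$ nonzero entries, so $|G_0|_{p'}\le\gamma_p\sqrt{2d}\,h\le\Lambda h$. From $G_1=\mathcal AG_0$ and $G_{k+1}=2\mathcal AG_k-G_{k-1}$ we obtain $|G_k|_{p'}\le\Lambda^{k+1}h$ by induction. By Hölder's inequality,
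$$
|G_k|_1\le\min\bigl\{\sqrt q,\ q^{1/p}\Lambda^{k+1}\bigr\}\,h .
$$

*Step 4: Summation.* Let $f(y):=\theta^y\min\{\sqrt q,\,q^{1/p}\Lambda^{y/2}\}$ for $y\ge0$. Since $i'+1\le(k+3)/2$, Step 3 and (10)–(12) imply
$$
|\langle\Delta,\mathbb E\mathbf K-M(\mathbf K)\rangle|\le36\,\tau h^2\theta^{-3}\sum_{k\ge0}f(k+3).
$$
The two terms in the minimum coincide at $y_o:=(2-4/p)\log q/\log(c_pd)\le\log q$. The function $\log f$ is affine on $[0,y_o]$, and $f(y)=\theta^{y-y_o}f(y_o)$ for $y\ge y_o$. Consequently
$$
\sup f=\max\bigl\{q^{1/p},\ \theta^{y_o}\sqrt q\bigr\}=q^{1/2-\beta_p},\tag{13}
$$
and the last sum is at most $\bigl(\log q+(1-\theta)^{-1}\bigr)q^{1/2-\beta_p}$. ∎

**Proof of Theorem 4.5.** A minimizer exists because the objective function is lower semicontinuous, finite at $I_q$ and infinite outside the compact set $\mathbb B$. By Lemma 4.3 we may assume (5). In particular, $|\Delta_{kl}|\le\lambda$ for all $k,l$.

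Let $\omega:=C\tau q^{1/2-\beta_p}\log q$ be the factor in Proposition 4.4. Since $d\le\sqrt q$, equation (13) gives $\theta^4d\le f(4)\le q^{1/2-\beta_p}$. As $\mu=(\log n)^2\tau q^{1/2-\beta_p}$, we obtain
$$
\omega+\lambda d\le C\mu/\log n.\tag{14}
$$

Put $K_o:=\Sigma(Q)^{-1}$ and $F(K):=L_\rho(K^{-1},Q_n)=\langle S,K\rangle-\log\det K$. Strong convexity of $-\log\det$ on $\mathbb B$ gives
$$
F(K)-F(K_o)\ge\langle\Delta,K-K_o\rangle+\frac{\|K-K_o\|^2}{2\kappa^2}\qquad\text{for }K\in\mathbb B.\tag{15}
$$
If $\mathcal I$ denotes the support of $K_o$, an entrywise comparison shows that, for every matrix $K$,
$$
\langle\Delta,K-K_o\rangle+\lambda\|K\|_1-\lambda\|K_o\|_1\ge-2\lambda\sum_{(k,l)\in\mathcal I}|(K-K_o)_{kl}|.\tag{16}
$$

Now let $\mathbf K$ be $\mathbb K_d$-valued, $K:=M(\mathbf K)$ and $\zeta:=\|K-K_o\|\le\kappa\sqrt q$. By (4), the matrices $P:=\mathbb E\mathbf K-K$ and $P':=\mathbb E(\mathbf K^{-1})-K^{-1}$ are positive semidefinite. Let
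$$
v:=\operatorname{tr}(P+P')=\mathbb E\Pi_0(\mathbf K)-\Pi_0(K)\ge0 .
$$
This number controls the spread of $\mathbf K$, because
$$
\kappa v\ge\operatorname{tr}(K^{-1}P+KP')=\mathbb E\operatorname{tr}\bigl(K^{-1}(\mathbf K-K)\mathbf K^{-1}(\mathbf K-K)\bigr)\ge\kappa^{-2}\,\mathbb E\|\mathbf K-K\|^2 .
$$
Hence Proposition 4.4 yields
$$
|\langle\Delta,P\rangle|\le2\omega(\zeta^2+\kappa^3v)\le2\omega\bigl(\kappa\sqrt q\,\zeta+\kappa^3v\bigr).\tag{17}
$$
Next, $|P_{kl}|\le(P_{kk}+P_{ll})/2$ implies $\sum_{\mathcal I}|P_{kl}|\le d\operatorname{tr}(P)\le dv$. Applying (16) to $\mathbb E\mathbf K=K+P$ and using Jensen's inequality, we get
$$
\langle\Delta,K+P-K_o\rangle+\lambda\mathbb E\|\mathbf K\|_1-\lambda\|K_o\|_1\ge-2\lambda\bigl(\sqrt{dq}\,\zeta+dv\bigr).\tag{18}
$$
Finally, $\Pi_0$ is convex in the usual sense, with gradient $I_q-K_o^{-2}$ at $K_o$. Thus
$$
\mathbb E\Pi_0(\mathbf K)-\Pi_0(K_o)\ge v-\kappa^2\sqrt q\,\zeta.\tag{19}
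$$
Combining (15) and (17)–(19), and then using (14) with $q\ge q_o$, we arrive at
$$
\begin{aligned}
F(K)&+\mathbb E\phi(\mathbf K)-F(K_o)-\phi(K_o)\\
&\ge\frac{\zeta^2}{2\kappa^2}-\bigl(2\kappa\omega+2\lambda\sqrt d+\kappa^2\mu\bigr)\sqrt q\,\zeta+\bigl(\mu-2\kappa^3\omega-2\lambda d\bigr)v\\
&\ge\frac{\zeta^2}{2\kappa^2}-2\kappa^2\mu\sqrt q\,\zeta .
\end{aligned}
$$

Let $\hat\Sigma$ be a minimizer, and apply this inequality to the sequence which Lemma 4.1 provides for $\hat K:=\hat\Sigma^{-1}$. By (3), the limit of the left-hand side is at most
$$
F(\hat K)+\pi_*(\hat\Sigma)-F(K_o)-\pi_*(K_o^{-1})\le0 .
$$
Therefore $\|\hat K-K_o\|\le4\kappa^4\mu\sqrt q$. Since both matrices lie in $\mathbb B$, we also have $\|\hat\Sigma-\Sigma(Q)\|\le\kappa^2\|\hat K-K_o\|$. ∎

### 6.3 Proof for Section 5

**Proof of Corollary 5.1.** Write $\epsilon_*=q^{-\beta}\sqrt{q/n}$. In case (a), Theorems 3.3 and 4.5 apply eventually. Their logarithmic factors change the exponent by $O(\log\log n/\log q)=o(1/\log d)$. Hence, for each fixed $p$,
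$$
(1-2/p)\,2\log(1/\theta)\le\liminf\beta\log d\le\limsup\beta\log d\le2\log(1/\theta).
$$
Now let $p\to\infty$. In case (b), $q^{-\bar\beta}=\theta^{2\log q/\log(d/4)}\ge\theta^{3/a}$ eventually, and Theorem 3.3 applies. ∎

## A Further Proofs and Auxiliary Results

**Proof of Lemma 4.3.** For $s\le q$, let $\|A\|_{(s)}$ be the largest operator norm of a principal submatrix of $A$ of order at most $s$. We use the following inequality; see [18, Lemma 3.5] or [10, Lemma 12.36]. If $x_1,\dots,x_n\in\mathbb R^q$ with $s\le q\le n$, and if $\xi_1,\dots,\xi_n$ are independent random signs, then
$$
\mathbb E\Bigl\|\sum_i\xi_ix_ix_i^\top\Bigr\|_{(s)}\le C\sqrt s\,(\log n)^2\max_i\|x_i\|_\infty\,\Bigl\|\sum_ix_ix_i^\top\Bigr\|_{(s)}^{1/2}.
$$
Condition 2 gives $\mathbb E\max_i\|X_i\|_\infty^2\le C\log n$. By symmetrization and the Cauchy–Schwarz inequality, $E_s:=\mathbb E\|\Delta\|_{(s)}$ satisfies
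$$
E_s\le a\sqrt{E_s+\kappa}\qquad\text{with }a:=C(\log n)^{5/2}\sqrt{s/n}.
$$
Since $s\le n$, it follows that $E_s\le a^2+a\sqrt\kappa\le C(\log n)^5\sqrt{s/n}$. Summing over the distinct values $s=\min\{2^k,q\}$ and using monotonicity in $s$, we obtain
$$
\mathbb E\max_{s\le q}s^{-1/2}\|\Delta\|_{(s)}\le C(\log n)^6/\sqrt n .
$$
For $v,w$ as in the lemma, $|v^\top\Delta w|\le\|\Delta\|_{(\min\{2s,q\})}\|v\|\|w\|$. Markov's inequality completes the proof. ∎

**Proof of Remark 2.1.** Products of two coordinates are uniformly sub-exponential. Hence $\mathbb E\|\Delta\|^2\le Cq^2/n$. By Bernstein's inequality, $\max_{k,l}|\Delta_{kl}|\le\lambda$ with probability at least $1-1/q$ if the constant in $\lambda$ is large enough. On this event, (15) and (16) give
$$
\frac{\|\hat K-K_o\|^2}{2\kappa^2}\le2\lambda\sqrt{dq}\,\|\hat K-K_o\| .
$$
Thus the error is at most $4\kappa^4\lambda\sqrt d$. ∎

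**Proof of Remark 4.6.** The function $\tilde\pi$ is real-valued and Lipschitz with respect to $d_g$. It is g-convex because $\pi_*$ is g-convex and $d_g$ is jointly g-convex.

Under (5), $\operatorname{tr}(S)\le q(\kappa+\tau)$. At any $\Sigma'\in\mathbb B$, the geodesic gradient of the Gaussian loss therefore has norm at most $\sqrt q+\kappa\operatorname{tr}(S)<q^2$, provided that $q\ge q_o$. If $\Sigma'$ attains the minimum in the definition of $\tilde\pi(\Sigma)$, g-convexity of the loss yields
$$
L_\rho(\Sigma,Q_n)+\tilde\pi(\Sigma)\ge L_\rho(\Sigma',Q_n)+\pi_*(\Sigma'),
$$
with strict inequality unless $\Sigma=\Sigma'$. Since $\tilde\pi\le\pi_*$, the two penalized problems have the same minimizers on the event (5). ∎
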